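# The Maximal Learning Rate of Natural Policy Gradient Methods with Entropy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-regularized natural policy gradient (NPG) methods are known to converge linearly on every $\gamma$-discounted Markov decision process (MDP) when the learning rate is at most $(1-\gamma)/\tau$, where $\tau$ is the regularization parameter. The endpoint of this range is soft policy iteration. Beyond it, an update can make the policy worse, and the existing analyses no longer apply.

This paper extends the guarantee to the asymptotically largest possible range. Write $\eta=(1+\omega)(1-\gamma)/\tau$. We prove dimension-free linear convergence from every initial policy when $\omega\le(1-\gamma)^2$, and we show that convergence can fail for every $\omega>(1-\gamma)^2/\gamma$. The range is larger when the initial error is at most $\kappa\tau$. As $\gamma\to1$ and $\kappa\to\infty$, its endpoint is asymptotic to the root $\omega>1/\kappa$ of $\omega\kappa-1-\log(\omega\kappa)=\kappa(1-\gamma)^2$.

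## 1 Introduction

NPG methods (Kakade, 2002) rescale the policy gradient by the inverse Fisher information. With softmax policies and an entropy bonus, each step moves the log policy towards the current soft Q-function. We study how long this step may be.

### 1.1 Background and motivation

Cen, Cheng, Chen, Wei and Chi (2022, Theorem 1) proved that the soft Q-functions and the log policies converge at the rate $(1-\eta\tau)^t$ whenever $0<\eta\le(1-\gamma)/\tau$. Their rate is best at the right endpoint. The recommended learning rate therefore lies exactly where the guarantee stops, and a slightly larger one is not covered.

There are two natural guesses for the true limit. It could be $(1-\gamma)/\tau$, because the proof depends on monotone policy improvement, which can fail beyond that value. It could also be $2(1-\gamma)/\tau$, which is the limit for a single state. We show that neither guess is correct.

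### 1.2 This paper

**Settings.** We consider finite discounted MDPs with exact policy evaluation. In terms of the normalized learning rate $\beta=\eta\tau/(1-\gamma)$, the update is
$$\pi^{(t+1)}(a|s)\ \propto\ \pi^{(t)}(a|s)^{1-\beta}\exp\big(\beta Q^{(t)}(s,a)/\tau\big), \tag{1}$$
where $Q^{(t)}$ is the soft Q-function of $\pi^{(t)}$. Soft policy iteration (SPI) is the case $\beta=1$. When $\beta=1+\omega$, we call $\omega$ the *overshoot*.

**Our contributions.**

- **Linear convergence beyond SPI.** Every $\beta\le1+(1-\gamma)^2$ gives linear convergence, for every $\tau$ and every initialization. The learning rate may change between iterations, and all constants are explicit (Theorem 1).
- **A horizon-free range.** If the initial error is at most $\kappa\tau$, an overshoot of about $1/\kappa$ preserves monotone improvement, whatever the discount factor (Theorem 2).
- **Matching counterexamples.** The first overshoot cannot be enlarged by more than a factor $1/\gamma$. For bounded initial error, the two theorems together give the asymptotically exact threshold, including its leading constant (Theorem 3).

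**Comparisons with prior art.** Later analyses of regularized policy mirror descent allow arbitrarily large proximal stepsizes $\tilde\eta$ (Lan, 2023; Zhan et al., 2023; Liu et al., 2024). For the entropy regularizer, these correspond to $\beta=\tilde\eta\tau/(1+\tilde\eta\tau)<1$, so they stay inside the original range. We know of no earlier global guarantee for general MDPs with $\beta>1$.

| paper | normalized learning rate | conclusion |
|---|---|---|
| Cen et al. (2022) | $\beta\le1$ | global linear convergence |
| Lan (2023); Zhan et al. (2023) | $\beta<1$ | the same, for more general regularizers |
| Liu et al. (2024) | $\beta\le1$ | sharper local rates |
| **this work** | $\beta\le1+(1-\gamma)^2$ | global linear convergence |
| **this work** | $\beta>1+(1-\gamma)^2/\gamma$ | convergence can fail |
| **this work** | $\beta=1+(1+o(1))\,\omega_{\rm c}$, see (7) | threshold for initial error $\kappa\tau$ |

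For $\beta\le1$ we recover the rate of Cen et al. and claim no new rate.

### 1.3 Other related works

Policy iteration is Newton's method for the Bellman equation (Puterman and Brumelle, 1979), and the same is true with regularization (Z. Li et al., 2023). In that language, (1) with $\beta>1$ is an over-relaxed Newton method. The approximate Newton method of H. Li et al. (2023) and the averaged policy iteration of Nanda and Chen (2026) use weights at most one. Relaxed *value* iteration tolerates overshoots up to $(1-\gamma)/(1+\gamma)$ (Goyal and Grand-Clément, 2023). This is larger than our threshold by a factor of the order of the horizon.

Our analysis borrows several ideas.

- The auxiliary sequence (3), apart from its initialization, and the identity (10) come from Cen et al. (2022).
- Chen et al. (2026) track the one-sided error of a critic, much as we track $B_t$ below.
- Comparing the actual improvement with a fraction of the greedy improvement follows Liu et al. (2024).
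- Lemma 2 is proved by pointwise domination, in the spirit of Sason and Verdú (2016).

### 1.4 Notation

Inequalities between vectors are entrywise, and $v_+=\max\{v,0\}$. The span of a vector is $\mathrm{sp}(v)=\max v-\min v$. Softmax is applied state by state. We write $\delta=1-\gamma$ and, for $y\ge0$,
$$D(y)=\max_{k\ge0}\big\{y(1-e^{-k})-k\big\}=\begin{cases}0,&y\le1,\\ y-1-\log y,&y\ge1.\end{cases}$$
The function $D$ is convex and nondecreasing, and $D(y)\le(y-1)_+$. Its inverse $D^{-1}:[0,\infty)\to[1,\infty)$ satisfies $1+z\le D^{-1}(z)\le2+2z$.

## 2 Model and algorithms

### 2.1 Problem settings

An MDP consists of finite sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. For $\tau>0$, the soft value function and soft Q-function of a policy $\pi$ are determined by
$$V^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}\big[Q^\pi(s,a)-\tau\log\pi(a|s)\big],\qquad Q^\pi=r+\gamma PV^\pi .$$
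Define the operators
$$\mathcal T^\pi Q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a),\,a'\sim\pi(\cdot|s')}\big[Q(s',a')-\tau\log\pi(a'|s')\big],$$
$$\mathcal TQ(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\Big[\tau\log\sum_{a'}e^{Q(s',a')/\tau}\Big].$$
The operator $\mathcal T^\pi$ is affine with fixed point $Q^\pi$. Its linear part is $\gamma P^\pi$, where $P^\pi$ is a stochastic matrix. The operator $\mathcal T$ is monotone, and $\mathcal T(Q+c)=\mathcal TQ+\gamma c$ for constants $c$. With $\bar\pi=\mathrm{softmax}(Q/\tau)$, a direct calculation gives
$$(\mathcal TQ-\mathcal T^\pi Q)(s,a)=\gamma\tau\,\mathbb E_{s'\sim P(\cdot|s,a)}\,\mathsf{KL}\big(\pi(\cdot|s')\,\|\,\bar\pi(\cdot|s')\big). \tag{2}$$

We use the standard facts that the optimal soft Q-function satisfies $Q^\star=\mathcal TQ^\star\ge Q^\pi$ for all $\pi$, and that the optimal policy is $\pi^\star=\mathrm{softmax}(Q^\star/\tau)$ (Nachum et al., 2017; Cen et al., 2022, Lemma 2).

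### 2.2 Algorithm: NPG methods with a general learning rate

Fix an initial policy $\pi^{(0)}$ with full support. Iteration $t$ applies (1) with $\beta_t=\eta_t\tau/(1-\gamma)$. Equivalently, $\pi^{(t)}=\mathrm{softmax}(\theta^{(t)}/\tau)$, where
$$\theta^{(t+1)}=\theta^{(t)}+\beta_tu^{(t)},\qquad u^{(t)}:=Q^{(t)}-\theta^{(t)}. \tag{3}$$
We take $\theta^{(0)}$ to be the largest vector that represents $\pi^{(0)}$ and lies below $Q^{(0)}$:
$$\theta^{(0)}(s,a)=\tau\log\pi^{(0)}(a|s)+\min_b\big\{Q^{(0)}(s,b)-\tau\log\pi^{(0)}(b|s)\big\}.$$

The *initial error* is $C_0:=\|Q^\star-\theta^{(0)}\|_\infty$. Since $Q^\star(s,a)-\tau\log\pi^\star(a|s)$ does not depend on $a$,
$$C_0\le\|Q^\star-Q^{(0)}\|_\infty+2\tau\|\log\pi^\star-\log\pi^{(0)}\|_\infty. \tag{4}$$
For the uniform initial policy, $C_0\le1/\delta$, because $Q^{(0)}\ge\gamma\tau\log|\mathcal A|/\delta$ and $Q^\star\le(1+\gamma\tau\log|\mathcal A|)/\delta$.

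For fixed $\beta_t$, neither the policies nor the ratio $C_0/\tau$ change if we add a constant to all rewards, or if we multiply $r$ and $\tau$ by the same positive number. Our examples may therefore use arbitrary real rewards.

### 2.3 A warm-up example: one and two states

**Proposition 1.** *Let $\beta_t\equiv1+\omega$. The sequence $Q^{(t)}$ can fail to converge to $Q^\star$ in each of the following cases:*

*(a) $\omega\ge1$, with one state and arbitrarily small $C_0/\tau$;*

*(b) $\frac{1-\gamma}{1+\gamma}<\omega<1$, with two states.*

The proof is in Appendix A. Part (b) already rules out the range $\beta<2$. Larger MDPs lower the threshold by another factor of the horizon.

## 3 Main results

Throughout this section, $\kappa>0$ is any number with $C_0\le\kappa\tau$.

### 3.1 Linear convergence beyond soft policy iteration

**Theorem 1 (Linear convergence with overshoot).** *Let $\omega\in[0,1)$ satisfy*
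$$\rho:=\gamma+\omega+\frac{\gamma}{(1-\gamma)\kappa}\,D\Big(\omega\kappa+\frac{2\omega}{1+\omega}\Big)<1. \tag{5}$$
*Suppose that $0<\eta_t\le(1+\omega)(1-\gamma)/\tau$ for all $t$. Put $\rho_t=1-\eta_t\tau$ if $\beta_t\le1$, and $\rho_t=\rho$ otherwise. Then, for all $t\ge0$,*
$$\|Q^\star-Q^{(t)}\|_\infty\le\gamma C_0\prod_{k<t}\rho_k,\qquad \|\log\pi^\star-\log\pi^{(t)}\|_\infty\le\frac{C_0}{\tau}\prod_{k<t}\rho_k .$$

The proof is in Section 4.2. We note two consequences.

- **A range valid for all $\tau$ and all initializations.** For $0<\omega<1$, the value of $D$ in (5) is less than $\omega\kappa$. Hence $\rho<\gamma+\omega/(1-\gamma)$, and (5) holds for every $\kappa$ whenever $\omega\le(1-\gamma)^2$.
- **Iteration complexity.** If $1\le\beta_t\le1+\frac12(1-\gamma)^2$, then $\frac{2}{1-\gamma}\log\frac{C_0}{\epsilon}$ iterations give $\|Q^\star-Q^{(t)}\|_\infty\le\epsilon$. This is twice the corresponding bound for SPI.

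### 3.2 A horizon-free range of learning rates

Condition (5) forces $\omega<1-\gamma$. The next result, proved in Section 4.3, has no such restriction.

**Theorem 2 (Monotone convergence with overshoot).** *Let $\omega\ge0$ satisfy*
$$\chi:=\omega(1+\omega)\kappa+\frac{2\omega}{1+\omega}<1, \tag{6}$$
*and suppose that $1\le\beta_t\le1+\omega$ for all $t$. Put $\lambda=\gamma+(1-\gamma)\chi$. Then $Q^{(t)}$ is nondecreasing in $t$, and*
$$\|Q^\star-Q^{(t)}\|_\infty\le\gamma C_0\lambda^t,\qquad \|\log\pi^\star-\log\pi^{(t)}\|_\infty\le(2t+1)\frac{C_0}{\tau}\lambda^t .$$

- **Uniform initialization.** Condition (6) holds when $\omega\le1/(3+\kappa)$. From the uniform policy, an overshoot of $\delta\tau/(1+3\delta\tau)$ is therefore safe. For fixed $\tau$, this has order $1-\gamma$.
- **The full range $\beta<2$.** Any $\omega\in(0,1)$ is allowed once $C_0<\tau\frac{1-\omega}{\omega(1+\omega)^2}$. This radius does not depend on $\gamma$, $|\mathcal S|$ or $|\mathcal A|$.

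### 3.3 The maximal learning rate

Let $\omega^\star(\gamma,\kappa)$ be the infimum of the overshoots $\omega>0$ for which convergence can fail. Failure means that $Q^{(t)}\not\to Q^\star$ under $\beta_t\equiv1+\omega$, for some $\gamma$-discounted MDP, some $\tau>0$ and some initial policy with $C_0\le\kappa\tau$. We write $\kappa=\infty$ when the initial policy is unrestricted. Define
$$\omega_{\rm c}(\gamma,\kappa)=\frac1\kappa\,D^{-1}\big(\kappa(1-\gamma)^2\big). \tag{7}$$

**Theorem 3 (Sharpness).**

*(a) For every $\gamma\in(0,1)$, convergence can fail at every $\omega>(1-\gamma)^2/\gamma$. Consequently,*
$$(1-\gamma)^2\le\omega^\star(\gamma,\infty)\le(1-\gamma)^2/\gamma .$$

*(b) As $\gamma\to1$ and $\kappa\to\infty$, at any relative speed, $\omega^\star(\gamma,\kappa)/\omega_{\rm c}(\gamma,\kappa)\to1$.*

*(c) For all $\gamma$ and $\kappa$, the threshold $\omega^\star(\gamma,\kappa)$ is within universal constant factors of $(1-\gamma)^2+\frac1{1+\kappa}$.*

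The proof is in Section 4.4. For example, at $\gamma=0.99$ every $\beta\le1.0001$ is safe, while every $\beta\ge1.000102$ can fail. In the limit of part (b), $\omega^\star\sim1/\kappa$ when $\kappa\ll(1-\gamma)^{-2}$, and $\omega^\star\sim(1-\gamma)^2$ when $\kappa\gg(1-\gamma)^{-2}$. Formula (7) describes the whole transition between these regimes.

## 4 Analysis

### 4.1 Main pillars for the convergence analysis

**A potential function.** We measure how far $\theta^{(t)}$ lies below the optimum, and how far it lies above the Q-function of its own policy:
$$A_t=\|(Q^\star-\theta^{(t)})_+\|_\infty,\qquad B_t=\|(\theta^{(t)}-Q^{(t)})_+\|_\infty,\qquad L_t=A_t+B_t .$$
Our choice of $\theta^{(0)}$ gives $B_0=0$ and $L_0=C_0$.

**Lemma 1 (Error bounds).** *For all $t$, we have $-B_t\le u^{(t)}\le Q^\star-\theta^{(t)}\le A_t$. Moreover,*
$$\|Q^\star-Q^{(t)}\|_\infty\le\gamma L_t,\qquad \tau\|\log\pi^\star-\log\pi^{(t)}\|_\infty\le\mathrm{sp}(Q^\star-\theta^{(t)})\le L_t .$$

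*Proof.* The first claim follows from $Q^{(t)}\le Q^\star$. By (2), $\mathcal T^{\pi^{(t)}}\theta^{(t)}=\mathcal T\theta^{(t)}$. Therefore
$$Q^{(t)}=\mathcal T^{\pi^{(t)}}Q^{(t)}=\mathcal T\theta^{(t)}+\gamma P^{\pi^{(t)}}u^{(t)}\ge Q^\star-\gamma A_t-\gamma B_t .$$
At each state, $\tau(\log\pi^\star-\log\pi^{(t)})$ differs from $Q^\star-\theta^{(t)}$ by a constant. It has both a nonnegative and a nonpositive entry, so its sup norm is at most its span. ∎

**The loss caused by overshooting.** When $\beta>1$, the one-step improvement is a difference of two KL divergences. We compare them as follows.

**Lemma 2 (Comparison of the two KL divergences).** *Let $\mu,\mu'$ be distributions with full support and $\mathrm{sp}(\log\mu-\log\mu')\le R$. Then*
$$\mathsf{KL}(\mu\|\mu')+\mathsf{KL}(\mu'\|\mu)\le(R+2)\big(1-e^{-\mathsf{KL}(\mu\|\mu')}\big).$$

**Lemma 3 (Performance change).** *(i) If $\beta_t\le1$, then $Q^{(t+1)}\ge Q^{(t)}$.*

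*(ii) If $1\le\beta_t\le1+\omega$, put $\chi_t=\omega\,\mathrm{sp}(u^{(t)})/\tau+2\omega/(1+\omega)$. Then*
$$Q^{(t)}-Q^{(t+1)}\le\frac{\gamma\tau}{\delta}D(\chi_t).$$

*(iii) If in addition $\chi_t\le1$, then $Q^{(t+1)}-Q^{(t)}\ge(1-\chi_t)(\mathcal TQ^{(t)}-Q^{(t)})\ge0$.*

Both lemmas are proved in Appendix B.

### 4.2 Analysis of NPG methods with overshoot (Theorem 1)

We show by induction that $L_{t+1}\le\rho_tL_t$. The theorem then follows from Lemma 1. By (3),
$$Q^\star-\theta^{(t+1)}=(Q^\star-Q^{(t)})+(1-\beta_t)u^{(t)}=\beta_t(Q^\star-Q^{(t)})+(1-\beta_t)(Q^\star-\theta^{(t)}), \tag{8}$$
$$u^{(t+1)}=(Q^{(t+1)}-Q^{(t)})+(1-\beta_t)u^{(t)}. \tag{9}$$

**Step 1: the case $\beta_t\le1$.** Equation (8) and Lemma 1 give $A_{t+1}\le\beta_t\gamma L_t+(1-\beta_t)A_t$. Equation (9) and Lemma 3(i) give $B_{t+1}\le(1-\beta_t)B_t$. Adding these yields $L_{t+1}\le(1-\eta_t\tau)L_t$.

**Step 2: the case $\beta_t>1$.** The same two equations, with Lemmas 1 and 3(ii), give
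$$A_{t+1}\le\gamma L_t+\omega B_t,\qquad B_{t+1}\le\omega A_t+\frac{\gamma\tau}\delta D(\chi_t).$$
Since $\mathrm{sp}(u^{(t)})\le L_t$, we obtain the scalar recursion
$$L_{t+1}\le(\gamma+\omega)L_t+\frac{\gamma\tau}{\delta}D\Big(\frac{\omega L_t}\tau+\frac{2\omega}{1+\omega}\Big).$$
The right-hand side is convex in $L_t$. It vanishes at $0$ and equals $\rho\kappa\tau$ at $\kappa\tau$. By induction, $L_t\le C_0\le\kappa\tau$, so $L_{t+1}\le\rho L_t$. ∎

### 4.3 Analysis of the monotone regime (Theorem 2)

Condition (6) implies $\omega\le\chi\le\lambda<1$.

**Step 1: monotonicity.** Suppose that $Q^{(0)}\le\dots\le Q^{(t)}$. By (9), $u^{(t)}$ is a linear combination of the nonnegative vectors
$$u^{(0)},\quad Q^{(1)}-Q^{(0)},\quad\dots,\quad Q^{(t)}-Q^{(t-1)} .$$
The coefficients are products of factors $1-\beta_k$, so they lie in $[-\omega,1]$. The vectors sum to $Q^{(t)}-\theta^{(0)}\le C_0$. Hence $-\omega C_0\le u^{(t)}\le C_0$, which gives $\chi_t\le\chi$. Lemma 3(iii) now yields $Q^{(t+1)}\ge Q^{(t)}$ and closes the induction.

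**Step 2: contraction.** Lemma 3(iii) also gives
$$Q^\star-Q^{(t+1)}\le\chi(Q^\star-Q^{(t)})+(1-\chi)(\mathcal TQ^\star-\mathcal TQ^{(t)})\le\lambda\|Q^\star-Q^{(t)}\|_\infty .$$
The first bound follows because $\|Q^\star-Q^{(0)}\|_\infty\le\gamma C_0$. By (8),
$$\mathrm{sp}(Q^\star-\theta^{(t+1)})\le2C_0\lambda^{t+1}+\lambda\,\mathrm{sp}(Q^\star-\theta^{(t)}).$$
Thus $\mathrm{sp}(Q^\star-\theta^{(t)})\le(2t+1)C_0\lambda^t$, and Lemma 1 gives the second bound. ∎

### 4.4 Analysis of the threshold (Theorem 3)

The counterexamples come from the following lemma, proved in Appendix C.

**Lemma 4 (A periodic orbit).** *For every $\varepsilon\in(0,1/20]$ there is $c_\varepsilon>0$ with the following property. Suppose that*
$$\delta\le\tfrac25,\qquad 0<\omega\le\tfrac23\delta,\qquad 0<\tau\le c_\varepsilon\delta^{3/2},\qquad \tau D\Big(\frac{(1-\varepsilon)\gamma\omega}{\tau}\Big)\ge(1+2\varepsilon)\delta^2 .$$
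*Then there are an MDP with deterministic transitions and real rewards, and an initial policy with $C_0\le1+2\delta+\varepsilon$, for which $Q^{(t)}$ is periodic and nonconstant under $\beta_t\equiv1+\omega$.*

**Step 1: part (a).** The lower bound is Theorem 1. By Proposition 1, it remains to treat $\delta^2/\gamma<\omega\le\delta/(1+\gamma)$. This interval is nonempty only if $1-\gamma^2<\gamma$, and then $\delta\le2/5$ and $\omega\le2\delta/3$. Choose $\varepsilon\le1/20$ with $(1-\varepsilon)\gamma\omega>(1+2\varepsilon)\delta^2$. Since $\tau D(y/\tau)\to y$ as $\tau\to0$, Lemma 4 applies for small $\tau$.

**Step 2: the lower bound in (b).** Put $y_{\rm c}=\kappa\omega_{\rm c}\ge1$, and note that $\omega_{\rm c}\le2\delta^2+2/\kappa\to0$. Fix $\varepsilon\in(0,1/20]$ and let $0<\omega\le(1-\varepsilon)\omega_{\rm c}$.

If $y_{\rm c}\le1+\varepsilon$, then $\chi\le(1+\omega_{\rm c})(1-\varepsilon^2)+2\omega_{\rm c}$. This is eventually less than one, so Theorem 2 applies.

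If $y_{\rm c}>1+\varepsilon$, then $1/\kappa\le\delta^2/D(1+\varepsilon)$, so $\omega_{\rm c}=O_\varepsilon(\delta^2)$. The argument of $D$ in (5) is eventually at most $(1-\varepsilon/2)y_{\rm c}$. By convexity, the value of $D$ is then at most $(1-\varepsilon/2)\kappa\delta^2$. Hence $\rho\le1-\varepsilon\delta/2+\omega_{\rm c}$. This is eventually less than one, so Theorem 1 applies.

In both cases, $\omega^\star\ge(1-\varepsilon)\omega_{\rm c}$ eventually.

**Step 3: monotonicity in the discount factor.** We claim that $\omega^\star(\gamma,\kappa)\le\omega^\star(\gamma',\kappa)$ for $\gamma'\le\gamma$. Given a $\gamma'$-discounted instance, divert each transition to a new absorbing state with probability $1-\gamma'/\gamma$. Give all actions there the reward $-\tau\log|\mathcal A|$, and start from the uniform policy there.

Under discount $\gamma$, the new state keeps the uniform policy, which is optimal and has value zero. The Q-functions and iterates at all other states are unchanged, and so is $C_0$. This proves the claim.

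**Step 4: the upper bound in (b).** Set
$$\delta'=\max\{\delta,\sqrt{\varepsilon/\kappa}\},\quad \gamma'=1-\delta',\quad y'=D^{-1}(\kappa\delta'^2),\quad \tau=\frac{1+2\varepsilon}\kappa,\quad \omega=\frac{\tau y'}{(1-\varepsilon)\gamma'} .$$
Then $\delta'\to0$, and both $\tau$ and $\omega$ are $O_\varepsilon(\delta'^2)$. For the discount factor $\gamma'$, the last hypothesis of Lemma 4 holds with equality, and the others hold eventually. The resulting orbit eventually has $C_0\le1+2\varepsilon=\kappa\tau$.

Step 3 gives $\omega^\star(\gamma,\kappa)\le\omega$. Since $y'=\max\{y_{\rm c},D^{-1}(\varepsilon)\}\le y_{\rm c}D^{-1}(\varepsilon)$,
$$\limsup\frac{\omega^\star}{\omega_{\rm c}}\le\frac{1+2\varepsilon}{1-\varepsilon}D^{-1}(\varepsilon).$$
The right-hand side tends to one as $\varepsilon\to0$.

**Step 5: part (c).** Theorems 1 and 2 give $\omega^\star\ge\max\{\delta^2,1/(3+\kappa)\}$. By (b), $\omega^\star\le2\omega_{\rm c}\le4(\delta^2+1/\kappa)$ when $\delta$ and $1/\kappa$ are both below a universal constant. Otherwise $\delta^2+1/(1+\kappa)$ is bounded away from zero, and $\omega^\star\le1$ by Proposition 1(a). ∎

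## 5 Discussions

Soft policy iteration lies strictly inside the globally convergent range of learning rates. In the worst case, its relative distance from the boundary is about $(1-\gamma)^2$. Several questions remain open.

- *The exact threshold at fixed $\gamma$.* Theorem 3(a) leaves a gap of a factor $\gamma$.
- *Uniform initialization.* Our periodic orbits start from specially chosen policies. The uniform policy may tolerate a larger overshoot.
- *Benefits of overshooting.* Our rates for $\beta>1$ are no faster than the rate $\gamma$ of SPI. It would be useful to identify classes of MDPs on which overshooting helps.

## Appendix A. Proof for the warm-up example (Proposition 1)

**(a)** Take one state and two actions with zero reward. The optimal policy is uniform, and (1) multiplies the log-odds by $-\omega$. For $\omega\ge1$, the gap
$$Q^\star-Q^{(t)}=\frac{\gamma\tau}\delta\mathsf{KL}(\pi^{(t)}\|\pi^\star)$$
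therefore never decreases. By (4), a nonuniform $\pi^{(0)}$ close to $\pi^\star$ has arbitrarily small $C_0/\tau$.

**(b)** Take states $1,2$ and two actions: *stay*, with reward $-c$, and *switch*, with reward $0$. Let $s'(s,a)$ denote the next state, and define
$$\pi_i(a|s)\propto\exp\big\{(r(s,a)+\gamma\mathbf 1[s'(s,a)=i])/\tau\big\},\qquad f_\tau(c)=V^{\pi_1}(2)-V^{\pi_1}(1).$$
For $0\le c<\gamma$, the policy $\pi_1$ tends as $\tau\to0$ to the policy that always moves to state $1$. Hence $f_\tau(c)\to c$.

Our assumption says that $0<\frac{1-\omega}{1+\omega}<\gamma$. For small $\tau$, the intermediate value theorem thus gives a $c$ with $f_\tau(c)=\frac{1-\omega}{1+\omega}$.

One update from $\pi_1$ replaces the indicator of state $1$ by the function $(1+\omega)V^{\pi_1}-\omega\mathbf 1[\,\cdot=1]$. Its value at state $2$ exceeds its value at state $1$ by $(1+\omega)f_\tau(c)+\omega=1$. The next iterate is therefore $\pi_2$. By symmetry the iterates alternate, and their Q-functions differ because $f_\tau(c)\ne0$. ∎

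## Appendix B. Proof for key lemmas

### B.1 Proof of Lemma 2

For every real $v$,
$$v(e^v-1)\le(2+v_+)(e^v-1-v).$$
For $v\ge0$, the right side minus the left side is $2(e^v-1-v)-v^2\ge0$. For $v\le0$, it is $(2-v)e^v-2-v$. This vanishes at zero and has derivative $(1-v)e^v-1\le0$, so it is nonnegative.

Let $k=\mathsf{KL}(\mu\|\mu')$, $\ell=\log(\mu/\mu')$ and $v=k-\ell$. Since $k=\mathbb E_\mu\ell\le\max\ell$, we have $v\le R$. Multiplying the inequality above by $e^{-v}$ gives
$$v-ve^{-v}\le(R+2)(1-e^{-v}-ve^{-v}).$$
Take expectations under $\mu'$. The lemma follows from
$$\mathbb E_{\mu'}v=k+\mathsf{KL}(\mu'\|\mu),\qquad \mathbb E_{\mu'}e^{-v}=e^{-k},\qquad \mathbb E_{\mu'}[ve^{-v}]=e^{-k}\mathbb E_\mu[k-\ell]=0 .\qquad∎$$

### B.2 Proof of Lemma 3

Fix a state $s$. Write $\beta=\beta_t$, $\mu=\pi^{(t)}(\cdot|s)$, $\mu'=\pi^{(t+1)}(\cdot|s)$, $k=\mathsf{KL}(\mu\|\mu')$ and $k'=\mathsf{KL}(\mu'\|\mu)$. Define the one-step gain
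$$\Gamma(s)=\mathbb E_{\mu'}\big[Q^{(t)}(s,\cdot)-\tau\log\mu'\big]-\mathbb E_{\mu}\big[Q^{(t)}(s,\cdot)-\tau\log\mu\big].$$
By (1), $Q^{(t)}(s,\cdot)/\tau$ equals $\frac1\beta\log\mu'+\frac{\beta-1}\beta\log\mu$ up to an additive constant. Hence
$$\frac{\Gamma(s)}\tau=\frac1\beta k-\frac{\beta-1}\beta k'=k-\frac{\beta-1}{\beta}(k+k'). \tag{10}$$
Also, $\mathcal T^{\pi^{(t+1)}}Q^{(t)}-Q^{(t)}=\gamma P\Gamma$, so
$$Q^{(t+1)}-Q^{(t)}=\sum_{j\ge0}\big(\gamma P^{\pi^{(t+1)}}\big)^j\gamma P\Gamma. \tag{11}$$

If $\beta\le1$, then $\Gamma\ge0$, which proves (i).

If $\beta\ge1$, apply Lemma 2 with $R=\beta\,\mathrm{sp}(u^{(t)})/\tau$. This gives
$$\Gamma(s)/\tau\ge k-\chi_t(1-e^{-k})\ge-D(\chi_t),$$
and (ii) follows from (11).

For (iii), the same bound gives $\Gamma(s)\ge\tau(1-\chi_t)k\ge0$. The distribution $\bar\mu=\mathrm{softmax}(Q^{(t)}(s,\cdot)/\tau)$ is proportional to $(\mu')^{1/\beta}\mu^{1-1/\beta}$. By Hölder's inequality, the normalizing constant is at most one. Hence $\mathsf{KL}(\mu\|\bar\mu)\le k/\beta\le k$. Keeping only the first term of (11) and applying (2) with $\pi=\pi^{(t)}$ proves (iii). ∎

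## Appendix C. Construction of the periodic orbit (Lemma 4)

The idea is as follows. In each iteration, one state recovers from a large loss. Overshooting makes that state look slightly too good in the next iteration, so it adopts a costly self-loop. Other states are drawn to it and inherit the cost. Their losses grow until they recover in turn.

We work with costs, meaning negative rewards. Set
$$d=(1+\varepsilon)\delta,\qquad h=\varepsilon\delta/2,\qquad \zeta=\varepsilon\delta^3/100 .$$
Let $n$ be the least integer with $\gamma^{n-3}\le\varepsilon/8$, so that $n\le4+\delta^{-1}\log(8/\varepsilon)$. Since $D(y)\le y$, the hypotheses imply
$$(1-\varepsilon)\gamma\omega\ge(1+2\varepsilon)\delta^2\ge\delta d. \tag{12}$$

**Step 1: reduction to a finite system of equations.** The states are pairs $(x,i)$ with $x\in\{Y,Z\}$ and $i\in\mathbb Z_n$. There are $n$ actions.

- *Rest* leads to $(Y,i)$ and has cost $c(x,\text{rest})=0$.
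- *Jump $q$*, for $0\le q\le n-2$, leads to $(Z,i+q)$ and has cost $c(x,q)$.

At iteration $t$, the *phase* of $(x,i)$ is $p=(t-i)\bmod n$. For an array $f=(f_p(x))$, write $f_p[\text{rest}]=f_p(Y)$ and $f_p[q]=f_{p-q}(Z)$ for its value at the successor state. Phase indices are taken modulo $n$.

Given an array $J$, let $w$ be the unique periodic solution of
$$w_{p+1}(x)=J_p(x)+\omega\big(J_p(x)-w_p(x)\big). \tag{13}$$
Explicitly, $w_p=(1+\omega)\sum_{k\ge0}(-\omega)^kJ_{p-1-k}$. The linear map $J\mapsto w$ therefore has sup norm at most $\frac{1+\omega}{1-\omega}\le2$.

Define scores and policies by
$$S_p(x,a)=c(x,a)+\gamma w_p[a],\qquad \pi_p(a|x)\propto e^{-S_p(x,a)/\tau}.$$
For a distribution $\nu$ on actions, put
$$E_{p,x}(\nu)=\sum_a\nu(a)\big(c(x,a)+\tau\log\nu(a)+\gamma J_p[a]\big).$$
We will choose $J$ and $c$ so that
$$J_p(x)=E_{p,x}\big(\pi_p(\cdot|x)\big)\quad\text{for all }p,x. \tag{14}$$

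Suppose (14) holds. Then the policy $\pi^{(t)}(a|x,i)=\pi_{t-i}(a|x)$ has soft value $-J_{t-i}(x)$ and soft Q-function $-c(x,a)-\gamma J_{t-i}[a]$. By (13),
$$S_{p+1}(x,a)=(1+\omega)\big(c(x,a)+\gamma J_p[a]\big)-\omega S_p(x,a).$$
These policies therefore form a periodic orbit of (1). Its Q-functions are nonconstant provided that $J_0(Z)\neq J_1(Z)$.

**Step 2: a nominal profile.** Call phase $n-1$ *resting* for $Z$, and phases $n-2$ and $n-1$ *resting* for $Y$. All other phases are *climbing*. With $m_Z=1$ and $m_Y=1-h$, define for all integers $p\ge0$
$$g_p(x)=m_x-\gamma^p(m_x-d),\qquad g_p:=g_p(Z).$$
These sequences increase from $d$. They satisfy
$$g_{j+1}-d=\gamma g_j-2h,\qquad g_{q+j}(x)-g_q(x)\le g_j-d,\qquad g_q(Y)=g_q-h(1-\gamma^q)\ge\gamma g_q. \tag{15}$$

Let $\bar J_p(x)=g_p(x)$ in climbing phases and $\bar J_p(x)=0$ in resting phases. Let $\bar w$ be the corresponding solution of (13). We claim that
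$$g_p(x)\le\bar w_{p+1}(x)\le g_{p+1}(x)\quad\text{whenever $p$ is climbing for $x$}. \tag{16}$$

To prove this, start (13) at the first resting phase with any value in $[0,1]$. At phase $0$, the recursion has $|w_0|\le\omega\le d$. Since
$$\omega(d+\omega)\le0.46\,\delta\le\delta(m_x-d)=g_1(x)-g_0(x),$$
it satisfies (16) at $p=0$. The increments of $g_p(x)$ shrink by the factor $\gamma\ge\omega$, so (16) propagates through all climbing phases. After one period, the recursion is back in $[0,1]$. The period map thus has a fixed point in $[0,1]$, and this fixed point gives $\bar w$. The claim follows.

In particular, $|\bar w|\le1$, $\bar w_{n-1}(Y)\le0$ and $0\le\bar w_0(Y)\le\omega^2$. By (12) and (16),
$$-\gamma\bar w_0(Z)=\gamma\omega\,\bar w_{n-1}(Z)\ge(1-\varepsilon/8)\gamma\omega\ge\delta d. \tag{17}$$

**Step 3: gaps between the scores.** The nominal costs are $\bar c(x,q)=g_q(x)-\gamma d$ when $q$ is climbing for $x$, and $\bar c(Y,n-2)=3$. The *main actions* are:

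- jump $p$, in a climbing phase $p\ge1$;
- rest, in a resting phase;
- both rest and jump $0$, in phase $0$.

The *reference action* is rest in phase $0$, and the unique main action otherwise. We show that the nominal score of every non-main action exceeds that of the reference action by at least $h/3$.

The action of cost $3$ has score at least $2$, while reference scores are at most $1$. For any other jump $q\ne p$, put $j=(p-q)\bmod n\ge1$. Then $q+j\ge p$, and (16) gives
$$\bar S_p(x,q)\ge g_q(x)-\gamma d+\gamma g_{j-1}. \tag{18}$$

*Climbing phases $p\ge1$.* By (17), the reference score is at most $g_p(x)-d$. By (15), the right side of (18) is at least $g_{q+j}(x)-\gamma d+2h\ge g_p(x)-d+2h$. The score of rest is at least $\gamma g_{p-1}(Y)\ge\gamma g_{p-1}-h=g_p-d+h$.

*Phase $0$.* The reference score is at most $\omega^2\le\delta/2$. The right side of (18) is at least $d$.

*Resting phases.* The reference score is at most $\gamma g_{n-2}(Y)$. By (15), the right side of (18) is at least
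$$\gamma(g_q-d+g_{j-1})\ge\gamma g_{q+j-1}\ge\gamma g_{n-3}.$$
The gap is therefore at least
$$\gamma\big(h(1-\gamma^{n-2})-\delta\gamma^{n-3}\big)\ge\gamma h\big(1-\tfrac\varepsilon8-\tfrac14\big)\ge h/3 .$$

**Step 4: an exact solution of (14).** For $\xi\in[-\zeta,\zeta]^{2n}$, we perturb the nominal data. Keep $J=\bar J$ in climbing phases, and set
$$J_p(Y)=\xi_p(Y)/\delta\quad(p=n-2,\,n-1),\qquad J_{n-1}(Z)=\gamma J_{n-1}(Y)+\xi_{n-1}(Z).$$
Then $\|J-\bar J\|_\infty\le\zeta/\delta$ and $\|w-\bar w\|_\infty\le2\zeta/\delta$. Set $c(x,q)=\bar c(x,q)-\xi_q(x)$ for climbing $q\ge1$, and keep $c(Y,n-2)=3$.

It remains to choose $c(x,0)$. By (12) and (17),
$$G:=\gamma\big(w_0(Y)-w_0(Z)\big)\ge(1-\varepsilon/8)\gamma\omega-4\zeta/\delta\ge(1-\varepsilon)\gamma\omega .$$
The last hypothesis of the lemma then gives $G>\tau$. On $[0,1-\tau/G]$, the function $F(v)=vG+\tau\log(1-v)$ increases strictly from $0$ to
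$$\tau D(G/\tau)\ge(1+2\varepsilon)\delta^2>\delta d+\zeta .$$
Hence there is a unique $v_x\in(0,1-\tau/G)$ with $F(v_x)=\delta d-\xi_0(x)$, and it depends continuously on $\xi$. Set
$$c(x,0)=G-\tau\log\frac{v_x}{1-v_x}.$$

With this choice, jump $0$ has probability $v_x$ in phase $0$, conditionally on the two main actions. Moreover,
$$v_xc(x,0)+\tau\big(v_x\log v_x+(1-v_x)\log(1-v_x)\big)=F(v_x). \tag{19}$$
In particular, $c(x,0)\ge F(v_x)\ge\bar c(x,0)-\zeta>0$.

Let $\nu_{p,x}$ be $\pi_p(\cdot|x)$ conditioned on the main actions. Our definitions give
$$J_p(x)=E_{p,x}(\nu_{p,x})+\xi_p(x)\quad\text{for all }p,x .$$
In phase $0$, this uses (19) and $J_0(Y)=J_0(Z)=d$. Thus (14) holds at any fixed point of the continuous map
$$\Phi_{p,x}(\xi)=E_{p,x}\big(\pi_p(\cdot|x)\big)-E_{p,x}(\nu_{p,x}).$$

We now bound $\Phi$. The perturbation lowers each non-main score, and raises each reference score, by at most $3\zeta/\delta$. Since $6\zeta/\delta\le h/12$, the gaps of Step 3 remain at least $h/4$. The total Gibbs weight of the non-main actions, relative to the main ones, is therefore at most $ne^{-h/(4\tau)}$.

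If $\nu$ is $\pi_p(\cdot|x)$ conditioned on a set $M$ of actions, then
$$E_{p,x}(\nu)=-\tau\log\sum_{a\in M}e^{-S_p(x,a)/\tau}+\gamma\sum_a\nu(a)(J-w)_p[a].$$
Since $\|J-w\|_\infty\le3$, we obtain, for $c_\varepsilon\le1$,
$$|\Phi_{p,x}(\xi)|\le(\tau+6)\,ne^{-h/(4\tau)}\le7n\exp\Big(-\frac{\varepsilon}{8c_\varepsilon\sqrt\delta}\Big).$$
For small enough $c_\varepsilon$, this is at most $\zeta$ for all $\delta\le2/5$. Brouwer's theorem gives a fixed point of $\Phi$, and hence a periodic orbit. The orbit is nonconstant because $J_0(Z)=g_0<g_1=J_1(Z)$.

**Step 5: the initial error.** All costs are nonnegative, so $Q^\star\le-c+\tau\delta^{-1}\log n$. Let $\sigma=\max(J-w)$. By Steps 2 and 4,
$$\sigma\le d+\omega+3\zeta/\delta,\qquad \max w\le1+2\zeta/\delta .$$
At $t=0$, the vector $-S-\gamma\sigma$ represents $\pi^{(0)}$ and lies below $Q^{(0)}$. It is therefore at most $\theta^{(0)}$. Consequently,
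$$C_0\le1+d+\omega+5\zeta/\delta+\tau\delta^{-1}\log n\le1+2\delta+c_\varepsilon\sqrt\delta\,\log n .$$
After decreasing $c_\varepsilon$ if necessary, the last term is at most $\varepsilon$ for all $\delta\le2/5$. ∎
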